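# On the Tensor Order Required by Almost All Permutation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks whose linear layers commute with a permutation group $G\le S_n$ are universal once their hidden tensors have high enough order. Maron, Fetaya, Segol and Lipman showed that the alternating group needs order linear in $n$, and asked which groups can do with less. We show that almost none can.

We prove two main results. First, for every $1\le k\le n$, the number of groups for which order $k$ is universal is $2^{\Theta(nk\log(2n/k))}$. Second, all but a fraction $2^{-\Omega(n^2)}$ of the subgroups of $S_n$ need order linear in $n$. Unlike the bound for the alternating group, this bound persists for inputs over a fixed alphabet, and for approximating Lipschitz functions to a fixed accuracy.

Transitive groups are too rare to be covered by the second result. We end by showing that, when $n$ is a power of two, almost all of them need order $n^{1-o(1)}$.

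## 1. Introduction

A standard way to build a symmetry group $G\le S_n$ into a neural network is to alternate $G$-equivariant linear layers with entrywise activations. The hidden layers are tensors, and a tensor of order $k$ has $n^k$ entries per channel. The order needed for universality therefore decides whether a universal model is affordable.

Maron et al. (2019) proved that order $n(n-1)/2$ always suffices, and that the alternating group $A_n$ needs order at least $(n-2)/2$. They also showed that first order networks can be universal only for 2-closed groups. Since $A_n$ is highly transitive, and very few groups are, their lower bound leaves room for a much better theorem in which low order suffices outside a small set of exceptional groups. This paper rules out such a theorem and measures how many groups each order can serve.

Later work improved the picture in other directions. Ravanbakhsh (2020) showed that order $k$ suffices whenever some $k$-tuple has a trivial stabilizer, so order $n-1$ always suffices. Pacini et al. (2025) reduced universality to separation for a broad class of architectures. Pál (2026) exhibited a 2-closed group whose first order networks are not universal. For graph symmetries, lower bounds follow from the construction of Cai et al. (1992) through the results of Geerts (2020), and O'Donnell et al. (2014) gave a robust version of that construction. Each of these lower bounds concerns specially chosen groups. We know of no earlier bound for a typical group.

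The closest work in method comes from asymptotic group theory. Pyber (1993a) proved that $S_n$ has $2^{\Theta(n^2)}$ subgroups, and Roney-Dougal and Tracey (2025) sharpened this to $2^{n^2/16+o(n^2)}$. Our first theorem refines Pyber's count according to tensor order, and reduces to it when $k=n$.

Section 3 shows that a group with universal low order networks has a short description, and gives a matching construction. Section 4 turns this count into a robust lower bound for almost all groups. Section 5 treats transitive groups.

## 2. Preliminaries and main results

Logarithms are to base 2. A group $G\le S_n$ acts on $\mathbb R^n$ by permuting coordinates. It acts on order $k$ tensors with $a$ channels, $X\in\mathbb R^{n^k\times a}$, by
$$(g\cdot X)_{i_1\dots i_k,j}=X_{g^{-1}(i_1)\dots g^{-1}(i_k),j}.$$
We use the model of Maron et al. (2019).

**Definition 1.** A *$G$-invariant network of order $k$* is a function
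$$F=\psi\circ h\circ L_d\circ\sigma\circ\dots\circ\sigma\circ L_1:\mathbb R^n\to\mathbb R .$$
Here the $L_i$ are $G$-equivariant affine maps between tensors of order at most $k$, $\sigma$ is an entrywise activation, $h$ is a $G$-invariant affine map, and $\psi$ is a multilayer perceptron (MLP).

Depth and the number of channels are unrestricted. We assume that MLPs with activation $\sigma$ are universal. The impossibility results do not use this assumption.

**Definition 2.** The number $\operatorname{ord}(G)$ is the least $k\ge1$ for which networks of order $k$ approximate every continuous $G$-invariant function uniformly on compact sets.

**Definition 3** (Wielandt, 1969). The *$m$-closure* $G^{(m)}$ consists of the permutations that agree, on each set of at most $m$ points, with some element of $G$. The group $G$ is *$m$-closed* if $G^{(m)}=G$.

Equivalently, $G^{(m)}$ is the largest group with the same orbits on $[n]^m$ as $G$. In particular it is $m$-closed.

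Our first result counts the groups served by each order.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all large $n$ and all $1\le k\le n$,*
$$2^{c\,nk\log(2n/k)}\le\#\{G\le S_n:\operatorname{ord}(G)\le k\}\le\#\{G\le S_n: G\text{ is }2k\text{-closed}\}\le 2^{C\,nk\log(2n/k)}.$$
*The same bounds hold when conjugate groups are identified.*

Two groups have the same layers of order $k$ exactly when they have the same $2k$-closure, so the theorem also counts architectures. For example, the $2^{\Theta(n^2)}$ subgroups of $S_n$ share only $2^{\Theta(n\log n)}$ first order weight sharing patterns.

Theorem 1 already implies that almost all groups need linear order. Such a statement can be fragile, as the alternating group shows. Put $\rho(x,y)=\frac1n\|x-y\|_1$. Every $x\in[0,1]^n$ has two coordinates within $1/(n-1)$ of each other, and swapping them is an odd permutation. Hence an $A_n$-invariant function that is 1-Lipschitz for $\rho$ lies within $1/(n(n-1))$ of its $S_n$-average, which first order networks approximate (Zaheer et al., 2017). Moreover, on inputs with a repeated value, $A_n$ and $S_n$ have the same orbits.

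For a typical group the failure is far more severe.

**Theorem 2.** *There are absolute constants $q\in\mathbb N$ and $\delta>0$ with the following property. For all large $n$, and all but a fraction $2^{-n^2/200}$ of the subgroups $G\le S_n$, there is a set $\mathcal X\subseteq\{0,\frac1q,\dots,1\}^n$ with $|\mathcal X|\ge2^{n/200}$ such that:*

1. *for distinct $x,y\in\mathcal X$ and every $g\in G$, the vectors $g\cdot x$ and $y$ differ in more than $\delta n$ coordinates;*
2. *every $G$-invariant network of order at most $n/1000$ is constant on $\mathcal X$.*

*The same holds when conjugate groups are identified.*

**Corollary 1.** *For each of these groups there is a $G$-invariant function, 1-Lipschitz for $\rho$, whose uniform distance on $[0,1]^n$ from every network of order at most $n/1000$ is at least $\delta/(2q)$.*

Since $\operatorname{ord}(G)\le n-1$, almost every group has $\operatorname{ord}(G)=\Theta(n)$. For transitive groups we lose logarithmic factors.

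**Theorem 3.** *There is a constant $c'>0$ such that, when $n$ is a large power of two, all but a fraction $2^{-\Omega(n^2/\log n)}$ of the transitive subgroups $G\le S_n$ satisfy*
$$\operatorname{ord}(G)>\frac{c'n}{\log n\,\log\log n}.$$

The proofs use several published results on finite groups, stated where they are needed. Some of these depend on the classification of finite simple groups.

## 3. Counting universal groups

The link between networks and closures is the fixed point equation of Maron et al. (2019). We state it for polynomial layers, since the proof is the same.

**Lemma 1.** *Let $L$ be a $G$-equivariant polynomial map of degree at most $r$ from tensors of order $k$ to tensors of order $l$. If $rk+l\le m$, then $L$ is $G^{(m)}$-equivariant. In particular, networks of order $k$ are $G^{(2k)}$-invariant, and $\operatorname{ord}(G)\le k$ implies that $G$ is $2k$-closed.*

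*Proof.* Each homogeneous part of $L$ is equivariant, and so is its symmetric multilinear form. For each choice of channels, the coefficients of this form make up a $G$-fixed tensor of order at most $m$. Such a tensor is constant on the $G$-orbits of index tuples, so $G^{(m)}$ fixes it too. This proves the first claim. The second follows with $r=1$, because activations commute with all permutations.

Finally, suppose $u\in G^{(2k)}\setminus G$, and let $x$ have distinct coordinates. Every network of order $k$ agrees on $x$ and $u\cdot x$. The continuous invariant function $\operatorname{dist}(\,\cdot\,,G\cdot x)$ does not, so it cannot be approximated. ∎

This gives the middle inequality of Theorem 1. Set $\lambda=\frac13\log24<1.529$. The upper bound comes from the following proposition.

**Proposition 1.** *For $1\le m\le n$, the number of $m$-closed subgroups of $S_n$ is at most*
$$(n!)^2\,2^{17n}\,2^{\lambda n\left(\log\binom nm+\lambda m\right)}.$$

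The proof has three parts:

(i) The orbits of any group on $N$ points are produced by $\lceil\log N\rceil$ of its elements.

(ii) For a solvable group, the orbits on $m$-tuples are determined by an action on only $\binom nm2^{O(m)}$ points.

(iii) A closed group is determined by one permutation and a few elements of a solvable group, each of which takes $O(n)$ bits to specify.

### 3.1. Proof of Proposition 1

We use three known facts.

- **(F1)** Every finite group is generated by two conjugate solvable subgroups, and hence by one solvable subgroup and one further element (Aschbacher and Guralnick, 1982).
- **(F2)** A solvable subgroup of $S_n$ has order at most $24^{(n-1)/3}=2^{\lambda(n-1)}$ (Dixon, 1967).
- **(F3)** $S_n$ has at most $2^{17n}$ conjugacy classes of maximal solvable subgroups (Pyber, 1993a).

**Part (i).** It is known that logarithmically many random elements reproduce the orbits of a group (Alon and Roichman, 1994; Babai et al., 1995). A trace computation gives the constant we need.

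**Lemma 2.** *If a finite group $S$ acts on a set $X$ of $N$ points, then some subgroup generated by at most $\lceil\log N\rceil$ elements has the same orbits as $S$.*

*Proof.* For $H\le S$, let $V_H\subseteq\mathbb R^X$ be the space of $H$-invariant functions that sum to zero on each $S$-orbit. Then $H$ has the same orbits as $S$ exactly when $V_H=0$.

Let $P$ be the orthogonal projection onto $V_H$. For $g\in S$, viewed as a permutation matrix, put $A_g=(2I+g+g^{-1})/4$. This matrix is positive semidefinite and is the identity on $V_{\langle H,g\rangle}\subseteq V_H$. Computing the trace in an orthonormal basis of $V_H$ that extends one of $V_{\langle H,g\rangle}$ gives
$$\dim V_{\langle H,g\rangle}\le\operatorname{tr}(PA_g).$$

The average of $g$ over $S$ is the projection onto the $S$-invariant functions, which vanishes on $V_H$. So the right side has average $\frac12\dim V_H$, and adjoining a suitable $g$ at least halves the dimension. The trivial subgroup gives dimension at most $N-1$. After $\lceil\log N\rceil$ steps the dimension is therefore zero. ∎

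**Part (ii).** Applying Lemma 2 to $[n]^m$ would use about $m\log n$ generators, which is too many when $m$ is linear in $n$. Solvability lets us replace $\log n$ by $\log(n/m)+O(1)$.

**Lemma 3.** *Every solvable $S\le S_n$ has a subgroup $H$, generated by at most $\log\binom nm+\lambda m$ elements, with $S\le H^{(m)}$.*

*Proof.* Choose one set from each $S$-orbit of $m$-subsets and list it as a tuple. Let $X$ be the union of the $S$-orbits of these tuples.

Every $m$-subset $A$ underlies some tuple of $X$. The number of tuples it underlies is the order of the group induced on $A$ by the setwise stabilizer of $A$ in $S$. That group is solvable of degree $m$, so (F2) gives $|X|\le\binom nm2^{\lambda(m-1)}$.

By Lemma 2, some $H\le S$ with at most $\lceil\log|X|\rceil\le\log\binom nm+\lambda m$ generators has the same orbits on $X$ as $S$. Given $s\in S$ and an $m$-subset $A$, take a tuple $a\in X$ listing $A$. Some element of $H$ sends $a$ to $s(a)$, and so agrees with $s$ on $A$. ∎

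**Part (iii).** Let $K$ be $m$-closed. By (F1), $K=\langle S,g\rangle$ with $S$ solvable. Take $H\le S$ from Lemma 3. The group $\langle H,g\rangle^{(m)}$ contains $S$ and $g$, and it lies in $K^{(m)}=K$. Thus
$$K=\langle H,g\rangle^{(m)}.$$

To specify $K$ it is therefore enough to give $g$, a maximal solvable subgroup $M\le S_n$ containing $S$, and the generators of $H$ as elements of $M$. There are $n!$ choices for $g$, at most $n!\,2^{17n}$ for $M$, and at most $2^{\lambda n}$ for each generator. This proves Proposition 1. ∎

For the upper bound in Theorem 1, take $m=\min(2k,n)$. Then $\log\binom nm\le2k\log(en/k)$. The factor $(n!)^22^{17n}$ is absorbed, because
$$k\log(2n/k)\ge\log(2n/k)+k-1\ge\log 2n.$$

### 3.2. A matching construction

We recall the sufficient condition of Ravanbakhsh (2020), which uses the averaging argument of Yarotsky (2018).

**Lemma 4.** *If some $\beta\in[n]^k$ has a trivial stabilizer in $G$, then $\operatorname{ord}(G)\le k$.*

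*Proof.* Map $x$ to the order $k$ tensor with $n$ channels that holds $g^{-1}\cdot x$ at position $g(\beta)$, and zero outside the orbit of $\beta$. This map is linear and equivariant. Apply an MLP $p$ to the channels at every position, and average over the orbit of $\beta$. The result is $|G|^{-1}\sum_gp(g^{-1}\cdot x)$. If $p$ approximates an invariant function on a $G$-stable compact set, this average does so at least as well. ∎

*Proof of the lower bound in Theorem 1.* Assume first that $k\le n/128$, and set
$$b=\lfloor\log(n/(16k))\rfloor\ge3,\qquad t=\lfloor n/5\rfloor,\qquad A=(\mathbb F_2^b)^k.$$
Inside $[n]$ fix $k$ copies of $\mathbb F_2^b$, called *hubs*, and $t$ copies of $\mathbb F_2^2$, called *satellites*, all disjoint. They fit because the hubs occupy at most $n/16$ points.

Choose surjective linear maps $\varphi_1,\dots,\varphi_t:A\to\mathbb F_2^2$. Let $a\in A$ translate the $j$-th hub by its $j$-th component, translate the $i$-th satellite by $\varphi_i(a)$, and fix all other points. A tuple with one point from each hub has a trivial stabilizer. By Lemma 4, the resulting group $G$ has $\operatorname{ord}(G)\le k$.

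An element $a$ can be read off from its action on the hubs, so different sequences $(\varphi_i)$ give different groups. Each $\varphi_i$ can be chosen in $(2^{kb}-1)(2^{kb}-2)\ge2^{2kb-1}$ ways.

All these groups have the same orbits, of sizes $2^b\ge8$, $4$ and $1$. A permutation conjugating one of them to another must preserve the union of the hubs and permute the satellites. Its action on the fixed points is immaterial. Hence each conjugacy class contains at most $\lfloor n/16\rfloor!\,t!\,24^t$ of our groups.

For large $n$ we have $n/16\le3t/8$. The logarithm of the number of conjugacy classes obtained is then at least
$$t\left(2kb-6-\tfrac{11}8\log n\right).$$
Now $kb\ge b+3(k-1)\ge\log n-5$. For large $n$ the displayed quantity is therefore at least
$$t\left(\tfrac58kb-13\right)\ge tkb/2\ge nkb/12.$$
Since $\log(2n/k)\le b+6\le3b$, this is at least $\frac1{36}nk\log(2n/k)$.

For $k>n/128$, use the groups built for order $\lfloor n/128\rfloor$. They form $2^{\Omega(n^2)}$ conjugacy classes, while $nk\log(2n/k)=O(n^2)$. This completes the proof of Theorem 1. ∎

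## 4. A lower bound for almost all groups

Knowing that $G$ is smaller than its closure yields two inputs that networks confuse. These inputs may need $n$ distinct values, and their orbits may be very close. To prove Theorem 2 we show that the closure is typically *exponentially* larger than $G$, and that this is already visible on orbits of bounded size. Two more counts are needed.

**Lemma 5.** *A group $K\le S_n$ has at most $(n!)^2\,2^{17n}\,2^{\lambda nj}$ subgroups of index at most $2^j$.*

*Proof.* We use the theorem of Wall (1961) that a finite solvable group $Y$ has fewer than $|Y|$ maximal subgroups.

Let $Q\le K$ have index at most $2^j$. By (F1), $Q=\langle Q\cap M,g\rangle$ for some permutation $g$ and some maximal solvable $M\le S_n$. There are at most $(n!)^22^{17n}$ pairs $(g,M)$.

The index of $Q\cap M$ in the solvable group $K\cap M$ is at most $2^j$. So $Q\cap M$ is reached from $K\cap M$ in $\lfloor j\rfloor$ steps, each of which either passes to a maximal subgroup or does nothing. By Wall's theorem and (F2), each step has at most $2^{\lambda n}$ outcomes. ∎

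The second count says that a long orbit can be attached to a given group in few ways. Its proof is in Appendix A.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let $Q$ be a permutation group of degree at most $n$, and let $\Delta$ be a set of $s$ points, where $2\le s\le n$. Then at most $2^{C_0ns/\sqrt{\log s}}$ subgroups of $Q\times\operatorname{Sym}(\Delta)$ project onto $Q$ and are transitive on $\Delta$.*

*Proof of Theorem 2.* Fix an integer $q\ge2$ with $C_0/\sqrt{\log q}\le0.001$, and let $m=\lfloor n/500\rfloor$.

For $G\le S_n$ put $K=G^{(m)}$. The groups $G$ and $K$ have the same orbits on $[n]$. Call an orbit *short* if it has at most $q$ points, and *long* otherwise. Let $\bar G\le\bar K$ be the groups induced on the union of the short orbits, viewed as subgroups of $S_n$ that fix all other points. Call $G$ *exceptional* if $[\bar K:\bar G]\le2^{n/100}$.

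*Exceptional groups are rare.* We specify an exceptional group in three stages.

1. Choose $K$. The binary entropy of $1/500$ is below $0.0209$, so $\log\binom nm+\lambda m\le0.024n$. By Proposition 1 there are at most $2^{0.024\lambda n^2+O(n\log n)}$ choices. This choice determines the orbits and $\bar K$.
2. Choose $\bar G\le\bar K$. By Lemma 5 there are at most $2^{0.01\lambda n^2+O(n\log n)}$ choices.
3. Extend $\bar G$ to $G$ by attaching the long orbits one at a time. Their sizes exceed $q$ and sum to at most $n$. By Lemma 6 there are at most $2^{0.001n^2}$ choices.

Since $0.034\lambda<0.052$, there are at most $2^{0.053n^2+O(n\log n)}$ exceptional groups.

On the other hand, $\mathbb F_2^N$ has at least $2^{\lfloor N^2/4\rfloor}$ subspaces, namely the graphs of the linear maps $\mathbb F_2^{\lfloor N/2\rfloor}\to\mathbb F_2^{\lceil N/2\rceil}$. Apply this to the group generated by $N=\lfloor n/2\rfloor$ disjoint transpositions. It follows that $S_n$ has at least $2^{n^2/16-O(n)}$ subgroups, and at least $2^{n^2/16-O(n\log n)}$ conjugacy classes of subgroups. As $1/16-0.053>1/200$, the exceptional fraction is at most $2^{-n^2/200}$ for large $n$, under either way of counting.

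*Every other group has a set $\mathcal X$.* Let $G$ be non-exceptional. Choose $z\in\{0,\frac1q,\dots,1\}^n$ that is injective on each short orbit and zero on the long orbits. Its stabilizer in $\bar K$ is trivial. Hence $K\cdot z=\bar K\cdot z$ splits into exactly $[\bar K:\bar G]>2^{n/100}$ orbits of $G$.

Choose $\delta>0$, depending only on $q$, so that a Hamming ball of radius $\delta n$ in $\{0,\frac1q,\dots,1\}^n$ has at most $2^{n/200}$ points. The group $G$ preserves Hamming distance. So any $G$-orbit within distance $\delta n$ of $G\cdot y$ meets the ball around $y$, and there are at most $2^{n/200}$ such orbits.

A greedy choice now gives at least $2^{n/200}$ orbits of $G$ inside $K\cdot z$, at pairwise distance greater than $\delta n$. Let $\mathcal X$ contain one point from each. By Lemma 1, every network of order at most $n/1000$ is $K$-invariant, and is therefore constant on $\mathcal X$. ∎

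*Proof of Corollary 1.* Take distinct $x,y\in\mathcal X$ and set $f(w)=\min_{g\in G}\rho(w,g\cdot x)$. This function is $G$-invariant and 1-Lipschitz. It has $f(x)=0$ and $f(y)\ge\delta/q$, whereas each network takes the same value at $x$ and $y$. ∎

### 4.1. Examples

**Restricted classes of groups.** The $2^{n^2/16-O(n)}$ groups used above are abelian. So Theorem 2 holds with the same constants among abelian, nilpotent or solvable groups.

More generally, fix $\alpha>0$. By decreasing the constants $1/500$ and $1/100$ and increasing $q$, we can bring the number of exceptional groups below $2^{\alpha n^2/2}$. The theorem then holds, with constants depending on $\alpha$, in every family of at least $2^{\alpha n^2}$ groups. Counting subspaces of $\mathbb F_p^{\lfloor n/p\rfloor}$ shows that this covers $p$-groups for any fixed prime $p$, and groups of odd order.

**Nonlinear layers.** Maron et al. (2019) suggest nonlinear equivariant models as a direction for further work. Suppose we allow all $G$-equivariant polynomial layers of degree at most $r$ between tensors of order at most $k$. By Lemma 1, Theorem 2 and Corollary 1 still hold whenever $(r+1)k\le n/500$. In particular, adding bilinear operations such as matrix products leaves the typical order linear.

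## 5. Transitive groups

Many symmetry groups used in learning are transitive. There are only $2^{o(n^2)}$ transitive subgroups of $S_n$ (Lucchini et al., 2000), so Theorem 2 says nothing about them. Theorem 1 still applies, because it is accurate for every $k$. We combine it with a standard type of construction of transitive 2-groups (compare Kovács and Newman, 1988; Pyber, 1993b).

*Proof of Theorem 3.* Let $n=2^\ell$, $E=\mathbb F_2^{\ell-1}$ and $r=\lceil(\ell-1)/2\rceil$. Let $P_j$ be the space of functions $E\to\mathbb F_2$ of degree at most $j$.

Translating a function in $P_r$ changes it by an element of $P_{r-1}$. So every subspace $U$ with $P_{r-1}\subseteq U\subseteq P_r$ is translation invariant, and the maps
$$(v,\varepsilon)\mapsto(v+w,\ \varepsilon+u(v)),\qquad w\in E,\ u\in U,$$
form a group on the $n$ points of $E\times\mathbb F_2$. This group is transitive because $U$ contains the constants, and it determines $U$.

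Since $\dim P_r/P_{r-1}=\binom{\ell-1}r=\Omega(n/\sqrt\ell)$, we obtain at least $2^{an^2/\ell}$ transitive groups, for an absolute constant $a>0$.

Put $k=\lfloor c'n/(\ell\log\ell)\rfloor$ with $c'=a/(4C)$. For large $n$ we have $\log(2n/k)\le2\log\ell$. By Theorem 1, at most $2^{an^2/(2\ell)}$ groups have $\operatorname{ord}(G)\le k$. ∎

**Relation to subgroup enumeration.** Encoding a group by generators inside a maximal solvable subgroup, using (F1)–(F3), is the method of Pyber (1993a). Short generating sets have similarly been used to count vertex-transitive graphs and minimally transitive groups (Babai and Sós, 1985; Pyber, 1993b). A closed group can need linearly many generators. Lemma 3 lets us encode a smaller group with the same closure, at a cost that Section 3.2 shows to be optimal up to a constant factor.

The idea that long orbits contribute little to the number of subgroups comes from Roney-Dougal and Tracey (2025). Lemma 6 is the form we need, and we prove it directly.

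## 6. Conclusion

We determined, up to a constant in the exponent, how many permutation groups have universal networks of each tensor order. We also showed that linear order is necessary for almost every group, even at fixed accuracy and over a fixed alphabet. A universality theorem with sublinear order can therefore cover only $2^{o(n^2)}$ of the $2^{\Theta(n^2)}$ groups. The groups met in applications may well be among them, but a proof must use their particular structure.

Three questions remain open. First, the constant $1/1000$ was not optimized, and we do not know whether $\operatorname{ord}(G)/n$ converges in probability for a uniformly random subgroup. Second, our alphabet is bounded but large, and it would be interesting to reach binary inputs. Third, we do not know whether the logarithmic factors in Theorem 3 can be removed.

## A. Proofs

We prove Lemma 6. All implied constants are absolute, and $d(T)$ is the least number of generators of $T$. We use the following published results.

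- **(F4)** For $s\ge2$, the group $S_s$ has $2^{O(s^2/\sqrt{\log s})}$ transitive subgroups, and each such subgroup $T$ has $d(T)=O(s/\sqrt{\log s})$ (Lucchini et al., 2000).
- **(F5)** Let $W$ be an $a$-dimensional module over $\mathbb F_p$ for a subgroup of index $t$ in a finite group. Every submodule of the induced module is generated by $O(at/\sqrt{\log 2t})$ elements (Bryant et al., 1995, for solvable groups; Lucchini et al., 2000, in general).
- **(F6)** A primitive group of degree $b\ge2$ has composition length at most $\frac83\log b$ (Glasby et al., 2018).
- **(F7)** Every finite simple group is generated by two elements (Aschbacher and Guralnick, 1984).

We also use an elementary bound. A $p$-group that is a quotient of a subgroup of $S_n$ has order dividing $n!$, and hence has order at most $p^{n/(p-1)}\le2^n$.

**Lemma 7.** *A transitive group $T$ of degree $s\ge2$ has a series $T=T_0\ge\dots\ge T_l=1$ of normal subgroups in which each layer $L_j=T_j/T_{j+1}$ is of one of two kinds:*

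- *a nonabelian chief factor of $T$;*
- *an elementary abelian group such that, for every $T$-submodule $V\le L_j$, both $V$ and the dual module $(L_j/V)^*$ are generated by $e_j$ elements.*

*Summing over the abelian layers, $\sum e_j=O(s/\sqrt{\log s})$ and $\sum\log|L_j|=O(s)$.*

*Proof.* Take a maximal chain $\Pi_0,\dots,\Pi_u$ of $T$-invariant partitions, running from singletons to a single block. Put $t_i=|\Pi_i|$ and $b_i=t_{i-1}/t_i\ge2$. Then
$$\sum_i\log b_i=\log s,\qquad\sum_ib_it_i\le2s.$$

Let $K_i$ be the kernel of the action of $T$ on $\Pi_i$. The stabilizer of a block $B\in\Pi_i$ induces a primitive group $R_B$ on the $b_i$ blocks of $\Pi_{i-1}$ inside $B$. The group $K_i/K_{i-1}$ embeds in $\prod_BR_B$.

Choose a chief series of one $R_B$ and transport it to the other blocks by $T$. This is well defined because its terms are normal in $R_B$. Intersect $K_i/K_{i-1}$ with the products of corresponding terms. Doing this for all $i$ gives a series of normal subgroups of $T$. Each layer embeds $T$-equivariantly in a product $\prod_BW_B$ of corresponding chief factors.

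Suppose $W_B$ is nonabelian. The projection of the layer to $W_B$ is normalized by $R_B$. So it is either trivial for all $B$ or onto for all $B$. A nontrivial layer is then a subdirect product of nonabelian simple groups, and hence a direct product of such groups. We refine it into chief factors of $T$, all of which are nonabelian.

Suppose instead that $W_B\cong\mathbb F_p^a$. Then $\prod_BW_B$ is induced from a subgroup of index $t_i$, and so is its dual. The module $V$ is a submodule of the first, and $(L_j/V)^*$ is a quotient of a submodule of the second. By (F5) we may take $e_j=O(at_i/\sqrt{\log2t_i})$. Also $\log|L_j|\le at_i\log b_i$, since $p\le b_i$.

By (F6), the dimensions $a$ at level $i$ sum to $O(\log b_i)$. Hence
$$\sum\log|L_j|=O\Big(\sum_it_i\log^2b_i\Big)=O\Big(\sum_it_ib_i\Big)=O(s).$$
In $\sum e_j$, the levels with $t_i\le\sqrt s$ contribute $O(\sqrt s\log s)$. The other levels contribute $O\big(\sum_it_ib_i/\sqrt{\log s}\big)$. Both are $O(s/\sqrt{\log s})$. ∎

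*Proof of Lemma 6.* Let $G\le Q\times\operatorname{Sym}(\Delta)$ be one of the groups to be counted. By (F4) and $s\le n$, we may fix its projection $T$ to $\operatorname{Sym}(\Delta)$. Take the series of Lemma 7, and let $G_j$ be the image of $G$ in $Q\times T/T_j$. Then $G_0=Q$ and $G_l=G$. We bound the number of possibilities for $G_{j+1}$ once $G_j$ is known.

Write $L=L_j$. Let $E$ be the full preimage of $G_j$ in $Q\times T/T_{j+1}$, so that $E=G_{j+1}L$. The subgroup $V=G_{j+1}\cap L$ is normal in $T/T_{j+1}$, because $G_{j+1}$ projects onto that group. Let $N$ be the kernel of $G_j\to T/T_j$. It is isomorphic to a subgroup of $Q$.

*Abelian layers.* Let $L$ be an elementary abelian $p$-group. There are at most $|L|^{e_j}\le2^{ne_j}$ choices for $V$. Fix one and put $\bar L=L/V$.

The group $G_{j+1}/V$ is a complement to $\bar L$ in $E/V$. If complements exist, their number equals the number of 1-cocycles $G_j\to\bar L$. Since $N$ acts trivially on $\bar L$, such a cocycle restricts to a $G_j$-equivariant homomorphism $N\to\bar L$.

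This homomorphism factors through the largest elementary abelian $p$-quotient $U$ of $N$, and $|U|\le2^n$. Its transpose $\bar L^*\to U^*$ is a module map, determined by the images of $e_j$ generators. So there are at most $2^{ne_j}$ possible restrictions.

Two cocycles with the same restriction differ by a cocycle of $T/T_j$, which is determined by its values on $d(T)$ generators. Altogether there are at most
$$2^{2ne_j}\,|L|^{d(T)}$$
possibilities for $G_{j+1}$. By Lemma 7 and (F4), the product of these bounds over all abelian layers is $2^{O(ns/\sqrt{\log s})}$.

*Nonabelian layers.* Here $V=L$ or $V=1$. In the first case $G_{j+1}=E$. In the second, $G_{j+1}$ is determined by a surjective homomorphism $\varphi:G_j\to T/T_{j+1}$ that lifts the projection $G_j\to T/T_j$. Its kernel $Y$ is normal in $G_j$, and $N/Y\cong L$ is a chief factor of $G_j$.

Let $Y_1,\dots,Y_r$ be distinct kernels of this kind. Then $Y_aY_i=N$ whenever $a\ne i$. For $i\ge2$, the iterated commutator of $Y_1,\dots,Y_{i-1}$ lies in their intersection and maps onto the perfect group $N/Y_i$. Hence $Y_1\cap\dots\cap Y_{i-1}\not\le Y_i$. The successive intersections strictly decrease, so $r\le\log|N|\le n^2$.

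Two maps $\varphi$ with the same kernel differ by an automorphism of $T/T_{j+1}$ that induces the identity on $T/T_j$. Since $L$ has trivial center, such an automorphism is determined by its restriction to $L$. Write $L=S^a$ with $S$ simple. By (F7), $|\operatorname{Aut}L|\le|L|^2a!$, where $a\le\log|L|\le n^2$. The number of possibilities for $G_{j+1}$ is thus at most
$$1+n^2|L|^2a!=2^{O(\log|L|\,\log n)}.$$

The product of these bounds over all nonabelian layers is $2^{O(\log|T|\,\log n)}=2^{O(s\log^2n)}$, which is $2^{O(ns/\sqrt{\log s})}$. Multiplying the bounds for the choice of $T$, the abelian layers and the nonabelian layers proves the lemma. ∎
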